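\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}_c(\R^d)}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\textnormal{Lip}}
\newcommand{\Id}{\textnormal{Id}}
\newcommand{\D}{\textnormal{D}}
\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\co}{\textnormal{co}\,}
\newcommand{\Div}{\textnormal{div}}

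\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{hyp}{Hypotheses (H)}

\title{On the Complexity of Computing the Value Function of a Mean-Field Bolza Problem with a Common Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the complexity exponent of non-convex mean-field Bolza problems in which all the agents receive the same control. We assume that the data are bounded and Lipschitz, that the non-local velocity field has bounded Lipschitz derivatives up to order $s-1$, and that the compact control set has covering numbers of order $\rho^{-\kappa}$. Let $\alpha := 2(\kappa+1)/(\kappa+1+2s)$. For $N$ agents in $\R^d$, the value up to an error $\eps$ and an $\eps$-optimal control can be computed in $Nd\exp(\eps^{-\alpha}\,\mathrm{polylog}(1/\eps))$ operations. Conversely, an algorithm which accesses the data through evaluations needs $\exp(c\min\{N,\eps^{-\alpha}\})$ of them in the worst case, and the hard populations lie in the unit cube when $d \geq \kappa+1$. For Lipschitz control-affine dynamics the exponent is $2/3$ in every dimension, and semiconcavity does not lower it when $d \geq 3$. The main tool is a dimension-free estimate on the metric entropy of the reachable sets of non-local continuity equations.
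\end{abstract}


\section{Introduction}

Optimal control problems in spaces of measures are now a standard model for the steering of large populations \cite{FS}. In many of them, one finite-dimensional signal acts on all the agents at once. This is the case in broadcast control, and in the mean-field description of deep learning \cite{EHL}. Bonnet and Frankowska studied the value function of such problems in \cite{BF,BFlong}. They proved sensitivity relations and semiconcavity estimates, and characterised the optimal trajectories through a set-valued feedback built from the value function.

One motivation given in \cite{BF} for passing to the mean-field limit is that the microscopic problems are numerically intractable. Yet the sufficient optimality conditions and the feedback of \cite{BF} both require the value function to be known, and it is not clear that the limit problem is easier to solve. A grid of mesh $\eps$ for $N$ agents in $\R^d$ has about $\eps^{-Nd}$ points. In the Wasserstein space over a cube, it has about $\exp(\eps^{-d})$ points \cite{Kloeckner}. One may instead enumerate piecewise constant controls. By the approximation results of \cite{SBD,Grammel}, this takes $\exp(C\eps^{-1})$ operations for finitely many control values, and $\exp(C\eps^{-2}\log(1/\eps))$ in general. Faster methods are known under convexity \cite{YYP} or near a stable minimiser \cite{DD}, and tight complexity bounds are classical for discrete-time dynamic programming in finite dimension \cite{CT}. We are not aware of a corresponding result for the global solution of non-convex mean-field problems.

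\medskip

In this paper, we give matching upper and lower bounds for this question. Suppose that the data are bounded and Lipschitz, that the dynamics has regularity $C^{s-1,1}$, and that the control set is compact with covering dimension $\kappa$ (see Hypotheses (H) below). For fixed $d$, we show that the logarithm of the worst-case cost of computing the value with $N$ agents and accuracy $\eps$, from evaluations of the data, is
\begin{equation}
\label{eq:Alpha}
\min\{N,\eps^{-\alpha}\}, \qquad \text{with} \qquad \alpha := \frac{2(\kappa+1)}{\kappa+1+2s},
\end{equation}
up to powers of $\log(1/\eps)$. Thus Bellman's curse of dimensionality is present up to about $\eps^{-\alpha}$ agents, and stops growing there. The exponent $\alpha$ is less than $2$ and does not depend on $d$. The worst case is taken over all initial positions, and is attained in the unit cube when $d \geq \kappa+1$. For control-affine dynamics one can take $\kappa = 0$, so that $\alpha = 2/3$ in the Cauchy--Lipschitz framework. The upper bound is achieved by a single deterministic algorithm, which uses no derivatives and does not need to know $s$.

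Three further results complete the picture. When $d \geq 3$, the exponent $2/3$ remains optimal under the semiconcavity hypotheses of \cite{BF}. Under the exponential time hypothesis, the control-affine exponent cannot be lowered even for explicit planar problems with one fixed final cost. Finally, for dynamics which are analytic in space and agents in the unit cube, the worst-case cost is quasi-polynomial, with logarithm of order $\log^{d+1}(1/\eps)$.

The core of the paper is the fact that the reachable set has metric entropy at most $\eps^{-\alpha}$, up to logarithms. When the velocity does not depend on the state, this set lies in a convex hull. For convex hulls the exponent $\alpha$ is known from the works of Dudley, Ball--Pajor and Carl \cite{Dudley,BP,Carl} for $s=1$, and of Siegel--Xu \cite{SX} for higher smoothness. These build on Maurey's sampling argument \cite{Pisier}. We prove that non-linear and non-local dynamics do not increase the exponent. This cannot be obtained by freezing the state along an $\eps$-net of trajectories, since trajectories already have entropy $\eps^{-1}$ for the system $\dot x = u$, whereas $\alpha$ may be less than $1$. Instead, we encode each short time step by a short random word with almost no bias, so that the errors add up as a martingale. The construction borrows Chen--Fliess expansions \cite{Fliess,GK}, sparse grids \cite{Smolyak} and randomised multilevel estimators \cite{RG}. The gain of half an order is akin to that of randomised ODE solvers \cite{HM}. Entropy estimates for attainable sets were used earlier in \cite{Shirikyan} to disprove exact controllability.

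The article is organised as follows. Section \ref{section:Preli} collects preliminary material, and Section \ref{section:MFOCP} states the problem and the two main theorems. We prove the entropy estimate in Section \ref{section:Entropy} and turn it into an algorithm in Section \ref{section:Algo}. Section \ref{section:Lower} contains the lower bounds, and Section \ref{section:Analytic} treats analytic dynamics.


\section{Preliminaries}
\label{section:Preli}

In this section, we fix our notation and rewrite controlled continuity equations as differential equations in a function space. We refer to \cite{AGS} for optimal transport.

\subsection{Wasserstein spaces and metric entropy}

We denote by $\Pc$ the set of compactly supported probability measures, and by $W_1 \leq W_2$ the Wasserstein distances. The image of $\mu$ under a map $X$ is written $X_\#\mu$, and satisfies
\begin{equation}
\label{eq:Coupling}
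W_2(X_\#\mu,X'_\#\mu) \leq \|X-X'\|_{L^2(\mu)}.
\end{equation}
For a subset $A$ of a metric space, $\Ncal(A,\rho)$ is the least number of closed balls of radius $\rho$ that cover $A$. A \textit{$\rho$-net} of $A$ is a subset of $A$ such that the closed balls of radius $\rho$ centred on it cover $A$. There is always one with at most $\Ncal(A,\rho/2)$ points. We write $|A|$ for the cardinality of a finite set and $\co A$ for a convex hull. The Euclidean and $\ell^1$ norms of a vector are $|\cdot|$ and $|\cdot|_1$. Spaces of linear maps carry the operator norm.

\begin{Def}[Regularity classes]
Let $E$ be a Euclidean space and $F$ a finite-dimensional normed space. A map $\phi : E \times \Pc \to F$ is of class $\Lip^1(M)$ if its norm is bounded by $M$ and
\[
|\phi(z,\mu)-\phi(z',\mu')|_F \leq M\big(|z-z'|+W_2(\mu,\mu')\big).
\]
For an integer $s \geq 2$, it is of class $\Lip^s(M)$ if in addition there are maps $\D_z\phi(z,\mu)$ and $\D_\mu\phi(z,y,\mu)$ of class $\Lip^{s-1}(M)$, with $y \in \R^d$, such that
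\[
\tfrac{\textnormal{d}}{\textnormal{d}\theta}\,\phi\big(z+\theta z',\textnormal{Law}(X+\theta X')\big)\big|_{\theta=0}
= \D_z\phi(z,\textnormal{Law}\,X)z' + \E\big[\D_\mu\phi(z,X,\textnormal{Law}\,X)X'\big]
\]
for all $z,z' \in E$ and all bounded random vectors $X,X'$ in $\R^d$.
\end{Def}

A typical example is $\int k(z,y)\dd\mu(y)$, where $k$ has bounded derivatives of orders $0$ to $s$. By induction on $s$, these classes are stable under sums, bilinear products and integration of one variable against $\mu$, up to a change of $M$.

\subsection{Non-local continuity equations}

Let $U \subset \R^m$ be compact. Let $v(t,\mu,u,x) \in \R^d$ be of class $\Lip^s(M)$ as a function of $(t,u,x) \in \R\times\R^m\times\R^d$ and $\mu$. Given $\mu^0 \in \Pc$ and a measurable control $u : [0,1] \to U$, the equation
\begin{equation}
\label{eq:CE}
\partial_t\mu(t) + \Div_x\big(v(t,\mu(t),u(t))\mu(t)\big) = 0, \qquad \mu(0) = \mu^0,
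\end{equation}
has a unique solution, which is transported by its characteristics (see e.g. \cite{BFinc}).

To describe it, we equip $\B := \R \times L^\infty(\R^d,\R^d;\mu^0)$ with the two norms
\[
\|(t,X)\| := \big(t^2+\|X\|^2_{L^2(\mu^0)}\big)^{1/2} \;\leq\; \|(t,X)\|_\infty := \big(t^2+\|X\|^2_{L^\infty(\mu^0)}\big)^{1/2}.
\]
Unless stated otherwise, distances in $\B$ are measured with $\|\cdot\|$, which comes from a scalar product. For $Z=(t,X)$, set
\[
f(Z,u) := \big(1,\,v(t,X_\#\mu^0,u,X(\cdot))\big).
\]
Then $\mu(t) = X(t)_\#\mu^0$, where $Z(t) = (t,X(t))$ starts from $(0,\Id)$ and solves
\begin{equation}
\label{eq:ODE}
\dot Z(t) = f(Z(t),u(t)).
\end{equation}
For $Y \in \B$, we denote by $\Rcal_\tau(Y)$ the set of endpoints $Z(\tau)$ of solutions of \eqref{eq:ODE} with $Z(0)=Y$. We also define the iterated Lie derivatives $F_1 := f$ and
\[
F_{r+1}(Z;u_1,\dots,u_{r+1}) := \D_ZF_r(Z;u_2,\dots,u_{r+1})f(Z,u_1), \qquad 1 \leq r < s.
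\]

\begin{prop}[Regularity of the lift]
\label{prop:Lift}
The following holds, with constants depending only on $s$ and $M$.
\begin{enumerate}
\item[$(i)$] For the norm $\|\cdot\|_\infty$, the map $f : \B\times\R^m \to \B$ is of class $C^{s-1}$, and its derivatives of orders $0$ to $s-1$ are bounded and Lipschitz.
\item[$(ii)$] For $1 \leq r \leq s$, one has $\|F_r(Z;\ub)-F_r(Z';\ub')\| \leq C(\|Z-Z'\|+|\ub-\ub'|)$.
\end{enumerate}
\end{prop}

\begin{proof}
A directional derivative of $f$ of order $k \leq s-1$ is a finite sum of derivatives of order $k$ of $v$. These are evaluated at values of $X$, applied to values of the directions, and integrated against $\mu^0$ in the auxiliary variables. By \eqref{eq:Coupling}, such expressions are bounded and Lipschitz in operator norm for $\|\cdot\|_\infty$. Hence they are Fr\'echet derivatives, which proves $(i)$.

The first component of $F_r$ is constant. The second is $v_r(t,X_\#\mu^0,\ub,X(\cdot))$, where $v_1 := v$ and
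\[
v_{r+1} := \partial_tv_r + \D_xv_r\,v(t,\mu,u_1,x) + \int \D_\mu v_r(y)\,v(t,\mu,u_1,y)\dd\mu(y).
\]
By induction $v_r$ is of class $\Lip^{s+1-r}(C)$, and $(ii)$ follows from \eqref{eq:Coupling}.
\end{proof}

We shall use the following estimate for the Euler scheme, in the spirit of \cite{Grammel,Pisier}. It only requires $f$ to be bounded and Lipschitz for $\|\cdot\|$.

\begin{prop}[Euler approximation]
\label{prop:Euler}
Let $\tau \in (0,1]$, let $K \geq 1$ be an integer and let $U'$ be a finite $\rho$-net of $U$. Denote by $\Ecal$ the set of endpoints $Y_K$ of the sequences
\[
Y_0 = Y, \qquad Y_{k+1} = Y_k + \tfrac{\tau}{K}f(Y_k,u_k), \qquad u_k \in U'.
\]
\begin{enumerate}
\item[$(i)$] Each $Y_K$ is within $C\tau^2/K$ of the endpoint of \eqref{eq:ODE} for the corresponding piecewise constant control.
\item[$(ii)$] Each point of $\Rcal_\tau(Y)$ is within $C\tau(K^{-1/2}+\rho)$ of $\Ecal$.
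\end{enumerate}
If $v$ is affine in $u$ on a simplex containing $U$, the same holds with $U'$ the set of its vertices and $\rho=0$.
\end{prop}

\begin{proof}
Item $(i)$ is the usual error estimate. For $(ii)$, let $(Z(\cdot),u(\cdot))$ solve \eqref{eq:ODE} and set $t_k := k\tau/K$. Draw independent uniform times $\theta_k \in [t_k,t_{k+1}]$, and let $u_k$ be a point of $U'$ nearest to $u(\theta_k)$. The vectors
\[
\xi_k := \tfrac{\tau}{K}f(Z(\theta_k),u(\theta_k)) - \big(Z(t_{k+1})-Z(t_k)\big)
\]
are independent, centred and bounded by $C\tau/K$. Thus $\E\|\sum_{i<k}\xi_i\| \leq C\tau K^{-1/2}$ for $k \leq K$. The quantities $e_k := \E\|Y_k-Z(t_k)\|$ then satisfy
\[
e_k \leq C\tau(K^{-1/2}+\rho) + \tfrac{C\tau}{K}\sum_{i<k}e_i.
\]
By Gr\"onwall's lemma, some realisation has the required error. In the affine case, draw a vertex $u_k$ with conditional mean $u(\theta_k)$, and use it in place of $u(\theta_k)$ in the definition of $\xi_k$.
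\end{proof}


\section{Mean-field optimal control}
\label{section:MFOCP}

We now consider the Bolza problem of \cite{BF}, with horizon normalised to $1$,
\begin{equation*}
(\mathcal{P}) \qquad \Vcal(\mu^0) := \inf_{u(\cdot)} \bigg[\int_0^1 L(\mu(t),u(t))\dd t + \varphi(\mu(1))\bigg],
\end{equation*}
where $u : [0,1] \to U$ is measurable and $\mu(\cdot)$ solves \eqref{eq:CE}. Other initial times reduce to this one by a change of the time variable. The set $U \subset \R^m$ is a fixed compact set with at least two points.

\begin{hyp}
There are an integer $s \geq 1$ and a constant $M \geq 1$ such that $v$ is of class $\Lip^s(M)$, and $L,\varphi$ are of class $\Lip^1(M)$. Moreover, we are in one of the following two cases.
\begin{enumerate}
\item[$(a)$] There are $\kappa \geq 0$ and $C_U \geq 1$ such that $C_U^{-1}\rho^{-\kappa} \leq \Ncal(U,\rho) \leq C_U\rho^{-\kappa}$ for all $\rho \in (0,1]$.
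\item[$(b)$] The field $v$ is affine in $u$ on a fixed simplex containing $U$. In this case, we set $\kappa := 0$.
\end{enumerate}
\end{hyp}

Case $(a)$ holds with $\kappa=0$ for finite sets, and with $\kappa=m$ for sets with non-empty interior. In case $(b)$, the running cost need not be affine or convex in $u$.

For $s=1$, these hypotheses cover the problems of \cite{BF} whose control set is compact, whose data are Lipschitz in $u$, and which fall under $(a)$ or $(b)$. Indeed, the trajectories issued from a given ball then stay in a larger one. It suffices to compose the data with the projection onto the latter, and to extend them in $(t,u)$.

From now on, $\alpha \in (0,2)$ is defined by \eqref{eq:Alpha}. Except in Section \ref{section:Analytic}, the constants $c,C>0$ depend only on $s$, $M$, $U$ and the simplex in $(b)$. In particular, they do not depend on $d$ or $\mu^0$.

We use the standard oracle model of numerical complexity \cite{NY,CT}. An algorithm receives $\eps$ and the positions of $N$ agents, which define $\mu^0 = \frac1N\sum_j\delta_{x_j}$. A \textit{query} returns the value of $v$, $L$ or $\varphi$ at an argument of its choice. An \textit{operation} is a query, or an arithmetic operation, comparison or copy of real numbers. Nets of the fixed set $U$ are regarded as given.

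\begin{thm}[Upper bound]
\label{thm:Upper}
Suppose that hypotheses \textnormal{(H)} hold and let $\eps \in (0,\frac12]$. A deterministic algorithm computes $\Vcal(\mu^0)$ up to an error $\eps$, together with a piecewise constant control of cost at most $\Vcal(\mu^0)+\eps$, using at most
\[
Nd\,\exp\Big(C\min\{Nd,\eps^{-\alpha}\}\log^{3s+4}(1/\eps)\Big)
\]
operations.
\end{thm}

By Gr\"onwall's lemma, the cost of each control is $C$-Lipschitz in $\mu^0$ for $W_2$. Hence the theorem applies to any $\mu^0 \in \Pc$, once it is replaced by an empirical measure at distance $c\eps$. For fixed $d$ and a fixed bound on the support, this takes a number of agents which is polynomial in $1/\eps$.

\begin{thm}[Lower bound]
\label{thm:Lower}
Fix $s$, $U$ and one of the cases $(a)$, $(b)$. Let $d \geq 1$ and suppose that $\min\{N,\eps^{-\alpha}\} \geq C$. Consider a possibly randomised algorithm which computes $\Vcal(\mu^0)$ up to $\eps$ with probability at least $2/3$, for every problem with at most $N$ agents that satisfies \textnormal{(H)} with $M=1$. In the worst case, it makes at least
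\[
\exp\big(c\min\{N,\eps^{-\alpha}\}\big)
\]
queries. This remains true if $L=0$ and $v$ is known and independent of $\mu$. If $d \geq \kappa+1$, it also remains true when the agents start in $[0,1]^d$.
\end{thm}

Note that the condition $d \geq \kappa+1$ is automatic for control-affine dynamics and for finite control sets.


\section{Entropy of the reachable sets}
\label{section:Entropy}

This section is devoted to the following estimate, in which $\mu^0 \in \Pc$ is arbitrary.

\begin{thm}[Metric entropy]
\label{thm:Entropy}
Suppose that hypotheses \textnormal{(H)} hold. For all $Y \in \B$, $\tau \in (0,1]$ and $\delta \in (0,\frac12]$,
\[
\log\Ncal(\Rcal_\tau(Y),\tau\delta) \leq C\delta^{-\alpha}\log^{3s+1}(1/\delta).
\]
In particular, the logarithm of the number of $W_2$-balls of radius $\delta$ needed to cover the final states $\mu(1)$ of \eqref{eq:CE} obeys the same bound.
\end{thm}

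We begin with two reductions. In case $(b)$, Proposition \ref{prop:Euler} with $K \to \infty$ shows that $\Rcal_\tau(Y)$ lies in the closure of the set reached using only the vertices of the simplex. We may therefore assume that $(a)$ holds. Next, the curve $(Z(\tau t)-Y)/\tau$ solves \eqref{eq:ODE} for the field $f(Y+\tau Z,u)$. This field satisfies the conclusions of Proposition \ref{prop:Lift} with the same constants, and nothing else is used below. We may therefore assume that $\tau=1$.

Throughout the section, $p \geq 1$ is an integer and
\[
h := 2^{-p}, \qquad J := \lceil(\kappa+1)p/2\rceil \leq Cp.
\]

\subsection{Decomposition of a short time step}

We first show that the set reached in time $h$ is close to the sum of a low-dimensional set and of a few small convex hulls.

\begin{prop}[One step]
\label{prop:Step}
For every $Y \in \B$, there are finite sets $\Gcal(Y),\Dcal_0(Y),\dots,\Dcal_J(Y) \subset \B$ with
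\[
\log|\Gcal(Y)| \leq Cp^{s+1}h^{-\kappa}, \qquad \log|\Dcal_j(Y)| \leq Cp\,4^j, \qquad \max_{w\in\Dcal_j(Y)}\|w\| \leq Cp^{s-1}2^{-j}h^{s+1},
\]
such that every point of $\Rcal_h(Y)$ is within $C2^{-J}h^{s+1}$ of the set
\[
Y + \Gcal(Y) + \sum_{j=0}^J \co\Dcal_j(Y).
\]
\end{prop}

\begin{proof}
Let $(Z(\cdot),u(\cdot))$ solve \eqref{eq:ODE} with $Z(0)=Y$. Write $\Sigma_r := \{0<t_1<\dots<t_r<h\}$ and $\ub(t) := (u(t_1),\dots,u(t_r))$. Iterating the fundamental theorem of calculus gives
\begin{equation}
\label{eq:Fliess}
Z(h)-Y = \sum_{r=1}^s\int_{\Sigma_r}F_r(Y;\ub(t))\dd t + \int_{\Sigma_s}\Big(F_s(Z(t_1);\ub(t))-F_s(Y;\ub(t))\Big)\dd t.
\end{equation}
The first $s$ terms will produce $\Gcal$ and $\Dcal_0$, and the last one $\Dcal_1,\dots,\Dcal_J$.

\smallskip
\textit{Step 1: the terms frozen at $Y$.} Fix $r \leq s$ and put $\sigma := s+1-r$. Consider the jet $\Jcal(u) := (\D_Z^kf(Y,u))_{0\leq k<r}$, with the operator norms induced by $\|\cdot\|_\infty$. By Proposition \ref{prop:Lift}-$(i)$, the map $\Jcal$ has bounded Lipschitz derivatives up to order $\sigma-1$. By the Leibniz rule, there is a $\B$-valued $r$-linear map $\mathcal{M}$ of norm at most $C$ such that
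\[
F_r(Y;\ub) = \mathcal{M}(\Jcal(u_1),\dots,\Jcal(u_r)).
\]

For $i \geq 0$, choose a $2^{-i}$-net of $U$ with at most $C2^{i\kappa}$ points. For $u \in U$, let $\Jcal_i(u)$ be the value at $u$ of the Taylor polynomial of $\Jcal$ of degree $\sigma-1$, centred at a nearest point of this net. Then $\|\Jcal(u)-\Jcal_i(u)\| \leq C2^{-i\sigma}$. Setting $\Delta_0 := \Jcal_0$ and $\Delta_i := \Jcal_i-\Jcal_{i-1}$, we get $\Jcal = \sum_i\Delta_i$. Each $\Delta_i$ is bounded by $C2^{-i\sigma}$ and takes its values in a linear space of dimension at most $C2^{i\kappa}$. We expand
\[
F_r(Y;\ub) = \sum_{i_1,\dots,i_r\geq0}\mathcal{M}(\Delta_{i_1}(u_1),\dots,\Delta_{i_r}(u_r)) = e_r(\ub)+g_r(\ub),
\]
where $e_r$ collects the terms with $i_1+\dots+i_r \leq p$. By multilinearity, all the vectors $e_r(\ub)$ with $r \leq s$ and $\ub \in U^r$ lie in one subspace $E \subset \B$. Moreover,
\[
\dim E \leq Cp^sh^{-\kappa}, \qquad \|e_r(\ub)\| \leq C, \qquad \|g_r(\ub)\| \leq C\sum_{i>p}i^{r-1}2^{-i\sigma} \leq Cp^{s-1}h^{s+1-r}.
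\]

Let $U'$ be a $2^{-J}h^s$-net of $U$ with $\log|U'| \leq Cp$. In the first $s$ terms of \eqref{eq:Fliess}, round the values of the control to $U'$. This changes their sum by at most $C2^{-J}h^{s+1}$. Since $\Sigma_r$ has volume $h^r/r!$, the rounded sum is an element of $E$ of norm at most $C$, plus an element of $\co\Dcal_0$, where
\[
\Dcal_0(Y) := \sum_{r=1}^s\Big\{\tfrac{h^r}{r!}\,g_r(\ub) \;:\; \ub \in (U')^r\Big\}.
\]
This set satisfies the stated bounds. We take for $\Gcal(Y)$ a $2^{-J}h^{s+1}$-net of the ball of radius $C$ in $E$. By comparing volumes, it can be chosen with $\log|\Gcal(Y)| \leq Cp\dim E$.

\smallskip
\textit{Step 2: the remainder.} The last integrand in \eqref{eq:Fliess} belongs to the set
\[
S := \Big\{F_s(Z;\ub)-F_s(Y;\ub) \;:\; Z \in \Rcal_t(Y),\ t \in [0,h],\ \ub \in U^s\Big\}.
\]
We claim that for $0 \leq j \leq J$, there is a finite set $S_j \subset \B$ such that $\log|S_j| \leq Cp4^j$ and every point of $S$ is within $C_12^{-j}h$ of $S_j$.

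By Proposition \ref{prop:Lift}-$(ii)$, we can take $S_0 := \{0\}$. For $j \geq 1$, round $t$ to a positive multiple of $2^{-j}h$, and apply Proposition \ref{prop:Euler} with $K=4^j$ and $\rho=2^{-j}$. This approximates each $Z$ up to $C2^{-j}h$ by one of at most $2^j(C2^{j\kappa})^{4^j}$ points. We then round $\ub$ to a $2^{-j}h$-net, which leaves at most $e^{Cp}$ choices. The claim follows from Proposition \ref{prop:Lift}-$(ii)$ and $j \leq Cp$.

Let $\pi_j$ be a measurable nearest-point map onto $S_j$. Each $w \in S$ is within $C_12^{-J}h$ of $\sum_{j=1}^J(\pi_jw-\pi_{j-1}w)$. For $1 \leq j \leq J$, set
\[
\Dcal_j(Y) := \Big\{\tfrac{h^s}{s!}(w-w') \;:\; w \in S_j,\ w' \in S_{j-1},\ \|w-w'\| \leq 3C_12^{-j}h\Big\}.
\]
These sets satisfy the stated bounds. Integrating over $\Sigma_s$, we see that the last term of \eqref{eq:Fliess} is within $C2^{-J}h^{s+1}$ of $\sum_{j\geq1}\co\Dcal_j(Y)$.
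\end{proof}

\subsection{Random encoding of a trajectory}

An element of $\Dcal_j$ takes about $4^j$ bits to describe, but its squared norm is proportional to $4^{-j}$. It can therefore be sampled with a frequency proportional to $4^{-j}$, and all the levels then contribute equally to the length and to the variance.

\begin{proof}[Proof of Theorem \ref{thm:Entropy}]
For each point of $\B$, fix the sets of Proposition \ref{prop:Step} and an enumeration of each of them. These choices do not depend on any control. Now let $(Z(\cdot),u(\cdot))$ solve \eqref{eq:ODE} on $[0,1]$ with $Z(0)=Y$. Let $\Psi_k : \B \to \B$ be the flow of \eqref{eq:ODE} over $[kh,(k+1)h]$ for this control. By Gr\"onwall's lemma, $\Psi_k-\Id$ is $Ch$-Lipschitz.

We construct random points $Y_0=Y,Y_1,\dots,Y_{1/h}$, each taking countably many values. Given $Y_k$, Proposition \ref{prop:Step} allows us to write
\[
\Psi_k(Y_k) = Y_k + g + \sum_{j=0}^Jw_j - b_k, \qquad g \in \Gcal(Y_k), \quad w_j \in \co\Dcal_j(Y_k), \quad \|b_k\| \leq C2^{-J}h^{s+1}.
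\]
For each $j$, choose a probability law on $\Dcal_j(Y_k)$ with mean $w_j$. Independently for each $j$, draw a Poisson number $n_j$ of mean $\lambda_j := 4^{-j}h^{-\kappa}$, and then $n_j$ independent samples from this law. Let $\hat w_j$ be their sum divided by $\lambda_j$, and set
\[
Y_{k+1} := Y_k + g + \sum_{j=0}^J\hat w_j.
\]

\textit{The error.} Conditionally on the past, $\hat w_j$ has mean $w_j$, and its variance is at most
\[
\lambda_j^{-1}\max_{w\in\Dcal_j(Y_k)}\|w\|^2 \leq Cp^{2s-2}h^{2s+2+\kappa}.
\]
Hence $Y_{k+1} = \Psi_k(Y_k)+\xi_k+b_k$, where the $\xi_k$ are martingale differences with $\E\|\xi_k\|^2 \leq Cp^{2s-1}h^{2s+2+\kappa}$. Summing over the steps gives
\[
Y_k-Z(kh) = \sum_{i<k}\Big((\Psi_i-\Id)(Y_i)-(\Psi_i-\Id)(Z(ih))\Big) + \sum_{i<k}\xi_i + \sum_{i<k}b_i.
\]
Put $\beta := s+(\kappa+1)/2$. By orthogonality, the second sum has expected norm at most $Cp^sh^\beta$. The third has norm at most $C2^{-J}h^s \leq Ch^\beta$. Gr\"onwall's lemma yields
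\begin{equation}
\label{eq:CodeError}
\E\|Y_{1/h}-Z(1)\| \leq Cp^sh^\beta.
\end{equation}

\textit{The length.} We describe each step by a binary word. It contains the index of $g$ and, for each $j$, the number $n_j$ in unary followed by the indices of the samples. Indices in a given set are written with a fixed number of digits. From $Y_k$ and this word, one can tell where the word ends and recover $Y_{k+1}$, without knowing the control. Thus $Y_{1/h}$ is a fixed function of the concatenated word, whose expected length is at most
\begin{equation}
\label{eq:CodeLength}
\frac{C}{h}\Big(p^{s+1}h^{-\kappa} + \sum_{j=0}^J(1+\lambda_jp\,4^j)\Big) \leq Cp^{s+1}h^{-\kappa-1}.
\end{equation}

By Markov's inequality, there is a realisation for which both the error and the length are at most three times the bounds \eqref{eq:CodeError} and \eqref{eq:CodeLength}. There are fewer than $2^{\ell+1}$ words of length at most $\ell$, so that
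\[
\log\Ncal\big(\Rcal_1(Y),C_2p^sh^\beta\big) \leq Cp^{s+1}h^{-\kappa-1}.
\]
Take the least $p \geq 1$ such that $C_2p^s2^{-p\beta} \leq \delta$. Then $p \leq C\log(1/\delta)$ and $h^{-\beta} \leq Cp^s/\delta$. Since $(\kappa+1)/\beta = \alpha < 2$, the first assertion follows. The second is a consequence of \eqref{eq:Coupling}.
\end{proof}


\section{Dynamic programming with pruning}
\label{section:Algo}

The previous proof does not tell which words describe states that are close to being reachable, so it is not yet an algorithm. A natural remedy is to explore the tree of Euler trajectories and to merge nearby nodes, as in \cite{AFS}. Merging after every time step would require a tolerance much smaller than $\eps$, and would spoil the exponent. We merge along a dyadic decomposition of the time interval instead, with a tolerance proportional to the length of each piece.

\begin{proof}[Proof of Theorem \ref{thm:Upper}]
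We add to $Z=(t,X)$ a real coordinate $y$, with velocity $L(X_\#\mu^0,u)$. The extended state lies in a Euclidean space of dimension at most $Nd+2$. The extended field $\hat f$ is bounded and Lipschitz, so Proposition \ref{prop:Euler} applies to it. The total cost is the $C$-Lipschitz function $y+\varphi(X_\#\mu^0)$ of the final extended state.

\smallskip
\textit{The algorithm.} Let $\delta := c\eps$, with $c$ small depending only on $M$. Let $P$ be the least integer such that $\eta := 2^{-P} \leq \delta^2$. Fix a $\delta$-net $U'$ of $U$ with at most $C\delta^{-m}$ points, and set
\[
\tau_i := 2^i\eta, \qquad r_i := \tau_i\delta/P, \qquad 0 \leq i \leq P.
\]
For an extended state $Z$, let $\Scal_0(Z) := \{Z+\eta\hat f(Z,u) : u \in U'\}$. To compute $\Scal_{i+1}(Z)$, first compute recursively
\[
\bigcup_{Y\in\Scal_i(Z)}\Scal_i(Y).
\]
Then scan this set, keeping a point only if its distance to all the points already kept exceeds $r_{i+1}$. Each point is stored with a control sequence which produces it. The output is the least total cost over $\Scal_P(Z_0)$, where $Z_0 := (0,\Id,0)$, together with the corresponding control.

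\smallskip
\textit{Accuracy.} Let $\Ecal_i(Z) \supset \Scal_i(Z)$ be the set of all the states reached from $Z$ in $2^i$ Euler steps. Let $a_i$ be the supremum, over $Z$, of the distances from points of $\Ecal_i(Z)$ to $\Scal_i(Z)$. Clearly $a_0=0$.

Consider an Euler sequence of $2^{i+1}$ steps, and replace its midpoint by a nearest point $Y \in \Scal_i(Z)$. Keeping the remaining controls, this moves the endpoint by at most $e^{C\tau_i}a_i$. The new endpoint is within $a_i$ of $\Scal_i(Y)$, and each point of $\Scal_i(Y)$ is within $r_{i+1}$ of $\Scal_{i+1}(Z)$. Therefore $a_{i+1} \leq (1+e^{C\tau_i})a_i+r_{i+1}$, and so
\[
\frac{a_{i+1}}{\tau_{i+1}} \leq e^{C\tau_i}\,\frac{a_i}{\tau_i}+\frac{\delta}{P}.
\]
Since $\tau_P=1$ and $\sum_{i<P}\tau_i \leq 1$, we obtain $a_P \leq C\delta$.

By Proposition \ref{prop:Euler}, every true final state is within $C\delta$ of $\Scal_P(Z_0)$. Conversely, each point of $\Scal_P(Z_0)$ is within $C\eta$ of the true final state for its stored control. Both outputs therefore have accuracy $\eps$ if $c$ is small enough.

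\smallskip
\textit{Number of operations.} Let $i \geq 1$. By Proposition \ref{prop:Euler}-$(i)$, the set $\Ecal_i(Z)$ lies within $C\tau_i\eta \leq r_i/8$ of the product of a reachable set $\Rcal_{\tau_i}$ and an interval of length $2M\tau_i$. Cover each factor by balls of radius $r_i/8$. This gives a cover of $\Ecal_i(Z)$ by balls of radius $3r_i/8$, each containing at most one point of $\Scal_i(Z)$. Theorem \ref{thm:Entropy} then gives
\[
\log|\Scal_i(Z)| \leq C(P/\delta)^\alpha\log^{3s+1}(1/\delta) \leq C\delta^{-\alpha}\log^{3s+3}(1/\delta).
\]
Also, $\Scal_i(Z)$ is an $r_i$-separated subset of a ball of radius $C\tau_i$, so $\log|\Scal_i(Z)| \leq CNd\log(1/\delta)$. Hence all the sets $\Scal_i(Z)$, including those with $i=0$, have at most $\mathsf{m}$ points, where $\mathsf{m} \geq 2^P$ and
\[
\log\mathsf{m} \leq C\min\{Nd,\delta^{-\alpha}\}\log^{3s+3}(1/\delta).
\]
The number $\mathsf{c}_i$ of operations needed for one set $\Scal_i(Z)$ satisfies $\mathsf{c}_0 \leq C\mathsf{m}Nd$ and $\mathsf{c}_{i+1} \leq (1+\mathsf{m})\mathsf{c}_i + C\mathsf{m}^3Nd$. Thus $\mathsf{c}_P \leq CNd\,(2\mathsf{m})^{P+4}$. This proves the theorem, since $P \leq C\log(1/\eps)$.
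\end{proof}


\section{Lower bounds}
\label{section:Lower}

In this section, we prove Theorem \ref{thm:Lower} and two variants of it. The idea is that each agent records a different signed sum of the past values of the control. Throughout, $\chi \geq 0$ is a fixed smooth function with compact support in $(0,1)$ and integral $1$. When $n$ is a power of two, $\Had$ is a symmetric Hadamard matrix of size $n$. Its entries are $\pm1$, and $|\Had b| = \sqrt n\,|b|$ for all $b \in \R^n$. Indices of time cells and of agents start from $0$.

\subsection{Optimality of the exponent}

We need two elementary facts. The second is the classical adversary argument of global optimisation \cite{NY}.

\begin{lem}[A family of sign vectors]
\label{lem:Signs}
For every large power of two $n$, there is a set $\Bcal \subset \{-1,1\}^n$ with $|\Bcal| \geq \frac1{10}e^{n/200}$ such that, for all distinct $b,b' \in \Bcal$,
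\[
|\Had b|_1 \geq 0.75\,n^{3/2}, \qquad |\Had(b+b')|_1 \leq 1.49\,n^{3/2}, \qquad |\Had(b-b')|_1 \geq 0.01\,n^{3/2}.
\]
\end{lem}

\begin{proof}
For a uniform random $b$, each coordinate of $\Had b$ is a sum of $n$ independent signs. Hence the mean of $n^{-3/2}|\Had b|_1$ tends to $\sqrt{2/\pi} > 0.79$. This variable is at most $1$, so the first inequality holds with probability at least $1/10$ for large $n$.

Among these vectors, choose a maximal family with $\langle b,b'\rangle \leq n/10$ for $b \neq b'$. By Hoeffding's inequality, each member excludes a fraction at most $e^{-n/200}$ of $\{-1,1\}^n$, which gives the bound on $|\Bcal|$. Finally $|\Had(b+b')|_1 \leq n|b+b'| \leq \sqrt{2.2}\,n^{3/2}$, and the last inequality follows by writing $2b=(b+b')+(b-b')$.
\end{proof}

\begin{lem}[Hidden final costs]
\label{lem:Hidden}
Consider problems which differ only by their final costs $\varphi_0$ and $(\varphi_b)_{b\in\Bcal}$, with $\Bcal$ finite. Suppose that the sets $\{\varphi_b \neq \varphi_0\}$ are pairwise disjoint, and that the value for each $\varphi_b$ differs from the value for $\varphi_0$ by more than $2\eps$. An algorithm which computes each value up to $\eps$ with probability at least $2/3$ makes at least $|\Bcal|/3$ queries in the worst case.
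\end{lem}

\begin{proof}
Suppose that it always makes at most $q$ queries, and run it on $\varphi_0$. For some $b$, it queries the set $\{\varphi_b\neq\varphi_0\}$ with probability at most $q/|\Bcal|$. Outside this event, it gives the same answer for $\varphi_b$ and $\varphi_0$. No answer is correct for both, so $2/3 \leq 1/3+q/|\Bcal|$.
\end{proof}

In particular, let $L=0$ and let $(\mu_b)_{b\in\Bcal}$ be reachable final states with mutual $W_1$-distances at least $7\eps$, where $\eps \leq 1/3$. Then the lemma applies to the costs of class $\Lip^1(1)$ given by
\begin{equation}
\label{eq:Bumps}
\varphi_0 := 0, \qquad \varphi_b(\mu) := -\max\{0,\,3\eps-W_1(\mu,\mu_b)\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:Lower}]
Let $h$ be a small negative power of two. If $\kappa>0$, hypothesis $(a)$ provides a power of two $n_0 \in [ch^{-\kappa},h^{-\kappa}]$ and points $u_0,\dots,u_{n_0} \in U$ at mutual distances at least $h$. For $1 \leq k \leq n_0$, let $\lambda_k$ be a fixed bump function rescaled to the open ball of centre $u_k$ and radius $h/2$, with $\lambda_k(u_k)=1$. If $\kappa=0$, take $n_0 := 1$ and two fixed points $u_0 \neq u_1$ of $U$. In this case, let $\lambda_1$ be a fixed smooth compactly supported function with $\lambda_1(u_0)=0$ and $\lambda_1(u_1)=1$, chosen affine on the simplex in case $(b)$.

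Put $n := n_0/h \leq h^{-\kappa-1}$, and place $n$ agents at distinct points $x_j \in h\mathbb{Z}^d$. They fit in $[0,1]^d$ if $d \geq \kappa+1$. Let $\zeta$ be a smooth radial function equal to $1$ on $\{|x| \leq 1/4\}$ and supported in $\{|x|<1/2\}$. Index the columns of $\Had$ by the pairs $(i,k)$ with $0 \leq i<1/h$ and $1 \leq k \leq n_0$, and define
\[
v(t,u,x) := c_0h^s\sum_{i,k,j}\Had_{j,(i,k)}\,\chi\Big(\frac th-i\Big)\,\lambda_k(u)\,\zeta\Big(\frac{x-x_j}{h}\Big)\,e_1.
\]
The summands have disjoint supports. Hence $v$ is of class $\Lip^s(1)$ for a small constant $c_0 \leq 1/8$ that does not depend on $h$ or $d$.

Split the $i$-th time cell into $n_0$ intervals, on each of which $\chi(t/h-i)$ has integral $h/n_0 = 1/n$. Given $b \in \Bcal$ as in Lemma \ref{lem:Signs}, use the control $u_k$ on the $k$-th interval if $b_{(i,k)}=1$, and $u_0$ otherwise. Each agent then moves by at most $c_0h^s \leq h/8$, so it stays in the region where its bump equals $1$. The final displacement of agent $j$ is exactly
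\[
\frac{c_0h^s}{2n}\big(\Had(b+\mathbf{1})\big)_j\,e_1,
\]
where $\mathbf{1} := (1,\dots,1)$. Let $\mu_b$ be the resulting final state.

For each atom of $\mu_b$, the nearest atom of $\mu_{b'}$ is the one with the same label. Matching labels is therefore an optimal transport, and for $b \neq b'$,
\[
W_1(\mu_b,\mu_{b'}) = \frac{c_0h^s}{2n^2}|\Had(b-b')|_1 \geq \frac{c_0}{200}h^sn^{-1/2} \geq cn^{-1/\alpha}.
\]
Here we used $n \geq ch^{-\kappa-1}$ and $1/\alpha = 1/2+s/(\kappa+1)$.

Choose the least $h$ for which $n \leq c_1\min\{N,\eps^{-\alpha}\}$, with $c_1 \leq 1$ small enough for these distances to exceed $7\eps$. Then $n \geq c\min\{N,\eps^{-\alpha}\}$. Lemma \ref{lem:Hidden}, applied to the costs \eqref{eq:Bumps}, concludes the proof.
\end{proof}

The same construction shows that the exponent in Theorem \ref{thm:Entropy} cannot be lowered.

\subsection{Semiconcave data}

The costs \eqref{eq:Bumps} are not semiconcave. One could therefore hope for a smaller exponent under the additional hypotheses (R) of \cite{BF}, which make the value function semiconcave. For a field independent of $\mu$ and a constant running cost, these hypotheses hold as soon as $\D_x^2v$ is bounded and
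\begin{equation}
\label{eq:Semiconcave}
(1-\lambda)\varphi(\mu_1)+\lambda\varphi(\mu_2)-\varphi(\mu_\lambda) \leq C\lambda(1-\lambda)\int|x-y|^2\dd\boldsymbol{\mu}(x,y)
\end{equation}
for every plan $\boldsymbol{\mu}$ between $\mu_1$ and $\mu_2$ and every $\lambda \in [0,1]$. Here $\mu_\lambda$ is the image of $\boldsymbol{\mu}$ under $(x,y) \mapsto (1-\lambda)x+\lambda y$.

\begin{thm}[Semiconcavity does not lower the exponent]
\label{thm:Semiconcave}
Let $d \geq 3$, $U=[-1,1]$ and $L=1$. Consider the problems with agents in a fixed ball and smooth data such that
\begin{enumerate}
\item[$(i)$] $v$ is of class $\Lip^1(C)$, independent of $\mu$, linear in $u \in U$, and $|\D_x^2v| \leq C$;
\item[$(ii)$] $\varphi$ is bounded by $C$, is $C$-Lipschitz for $W_1$, and satisfies \eqref{eq:Semiconcave}.
\end{enumerate}
For a suitable absolute constant $C$, a suitable ball and all small $\eps$, computing their values up to $\eps$ with probability at least $2/3$ requires $\exp(c\eps^{-2/3})$ queries in the worst case.
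\end{thm}

\begin{proof}
All the data will depend only on $x' := (x_1,x_2)$ and $x_3$. Let $n$ be a large power of four and $r := n^{-1/2}$. Let $\theta_j$ be the $n$ points of $r\mathbb{Z}^2 \cap [0,1)^2$, and place the agents on a paraboloid, at $(x',x_3) = (\theta_j,|\theta_j|^2)$. For $u \in U$, set
\[
v(t,u,x) := \frac{c_0}{n}\,u\sum_{i,j}\Had_{ji}\,\chi(nt-i)\,\zeta\Big(\frac{x'-\theta_j}{r}\Big)\,e_3, \qquad c_0 := \tfrac18,
\]
and cut off smoothly outside $U$. Then $(i)$ holds, because $nr^2=1$. The vector of final vertical displacements is $z = c_0n^{-2}\Had a$, where the numbers $a_i := n\int\chi(nt-i)u(t)\dd t$ range over the whole cube $[-1,1]^n$. In particular $|z_j| \leq r^2/8$.

\smallskip
\textit{Reading the displacements with semiconcave functions.} For $b \in \Bcal$, put
\[
\ell_j(x) := 2\langle\theta_j,x'\rangle-|\theta_j|^2-x_3, \qquad q_b(x) := \max_j\,(2+b_j)\ell_j(x).
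\]
The function $q_b$ is convex and $C$-Lipschitz. At the final position of agent $k$, we have $\ell_j = -|\theta_j-\theta_k|^2-z_k$. The terms with $j \neq k$ are thus at most $-7r^2/8$, while the term $j=k$ is at least $-3r^2/8$. So $q_b$ is affine near all these positions, and takes there the value $-(2+b_k)z_k$.

Mollifying $q_b$ with an even kernel at a small enough scale preserves these properties. Multiply $-q_b-2(x_3-|x'|^2)$ by a fixed non-negative cut-off equal to $1$ on $[-3,3]^3$. We obtain a smooth function $\psi_b$, bounded and Lipschitz with absolute constants, such that $\D^2\psi_b \leq C\,\Id$. It equals $b_kz_k$ at the final position of agent $k$. The functionals
\[
\Lambda_b(\mu) := \int\psi_b\dd\mu + c_0n^{-3}|\Had b|_1
\]
therefore satisfy $(ii)$, and on final states they equal $c_0n^{-3}(\langle\Had b,a\rangle+|\Had b|_1)$. Set $\gamma := c_0n^{-3/2}/800$. By Lemma \ref{lem:Signs}, taking minima over the final states,
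\begin{equation}
\label{eq:Gap}
\min\Lambda_b = 0, \qquad \min(\Lambda_b+\Lambda_{b'}) \geq 8\gamma \quad \text{for } b \neq b'.
\end{equation}

\textit{Hiding one functional.} For $y \in \R^{\Bcal}$, define
\[
\Theta_0(y) := \min_{b\neq b'}\tfrac12(y_b+y_{b'}), \qquad \Theta_b(y) := \min\{\Theta_0(y),\,y_b+2\gamma\}.
\]
Convolve these functions with one smooth probability density supported in $[-\gamma/2,\gamma/2]^{\Bcal}$, and evaluate the results at $y=(\Lambda_b(\mu))_{b\in\Bcal}$. This defines smooth final costs $\varphi_0$ and $\varphi_b$. The mollified functions are concave and non-decreasing, and they commute with the addition of a constant to all the coordinates. Hence $\varphi_0$ and $\varphi_b$ inherit $(ii)$ from the $\Lambda_b$.

If $\Theta_b(y) \neq \Theta_0(y)$, then $y_{b'}>y_b+4\gamma$ for all $b' \neq b$. So $\varphi_b(\mu) \neq \varphi_0(\mu)$ forces $\Lambda_{b'}(\mu)>\Lambda_b(\mu)+3\gamma$ for all $b' \neq b$, and the sets $\{\varphi_b\neq\varphi_0\}$ are pairwise disjoint. By \eqref{eq:Gap}, the minimum over the final states is at least $7\gamma/2$ for $\varphi_0$, and at most $5\gamma/2$ for each $\varphi_b$. We conclude by Lemma \ref{lem:Hidden}, taking the largest $n$ such that $\gamma>2\eps$.
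\end{proof}

\subsection{Explicit data}

We next show that the control-affine exponent is not an artefact of the oracle model. The \textit{exponential time hypothesis} asserts that for some $c>0$, the satisfiability of 3-CNF formulas with $k$ variables cannot be decided in time $O(2^{ck})$. By \cite{IPZ}, it is equivalent to the same assertion with $k$ the number of clauses.

We use the following standard consequence of the quasi-linear PCP theorem \cite{Dinur} and of the linear-size reductions of \cite{PY}. There are constants $\Delta,\eta_0>0$ and a polynomial-time algorithm which maps a 3-CNF formula with $k$ clauses to an integer $n \leq k\log^{O(1)}k$, a threshold, and a multigraph $G$. The multigraph has degree at most $\Delta$, at most $n$ vertices and at most $n$ edges. Its maximum cut is at least the threshold if the formula is satisfiable, and at most the threshold minus $\eta_0n$ otherwise. Up to halving $\eta_0$, we may take $n$ to be a power of two.

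Given an $n\times n$ matrix $A$ with rational entries in $[-1,1]$, let $(\mathcal{P}_A)$ be the following problem. There are $n$ agents at the points $(j/n,0) \in \R^2$, the control set is $[-1,1]$, $L=0$, and
\[
v(t,u,x) := c_0n^{-s}u\sum_{i,j}A_{ji}\,\chi(nt-i)\,\zeta(nx_1-j)\,e_2, \qquad \varphi(\mu) := -\Big(\int\min\{x_2^2,1\}\dd\mu\Big)^{1/2}.
\]
The aim is simply to push the population away from the horizontal axis. After a cut-off in $u$, hypotheses (H)-$(b)$ hold with $M=1$ for a small rational $c_0 \leq 1$ depending on $s$.

\begin{thm}[Lower bound for explicit problems]
Assume the exponential time hypothesis, and let $0<\alpha'<2/(2s+1)$. No Turing machine, given $A$ and a rational $\eps>0$, computes the value of $(\mathcal{P}_A)$ up to $\eps$ in time $n^{O(1)}\exp(O(\eps^{-\alpha'}))$ times a polynomial in the length of the input.
\end{thm}

\begin{proof}
Let $B$ be an oriented edge--vertex incidence matrix of $G$, padded with zeros to size $n\times n$. Each column has at most $\Delta$ non-zero entries, so $A := \Had B/\Delta$ has entries in $[-1,1]$. The final displacements are $c_0n^{-s-1}Aa$ with $a \in [-1,1]^n$, and are at most $1$ in absolute value.

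The convex function $|Ba|^2$ is maximal at a vertex of the cube, where it equals four times the size of the associated cut. Since $|Aa| = \sqrt n\,|Ba|/\Delta$, the value of $(\mathcal{P}_A)$ is
\[
-\frac{2c_0}{\Delta}\,n^{-s-1/2}\sqrt{\textnormal{maxcut}(G)/n}.
\]
Knowing it up to an error $\eps$ of order $cn^{-s-1/2}$ determines $\textnormal{maxcut}(G)$ up to $\eta_0n/3$, and hence decides satisfiability. The running time would be $\exp(O(n^{\alpha'(s+1/2)})) = 2^{o(k)}$, a contradiction.
\end{proof}


\section{Analytic dynamics}
\label{section:Analytic}

The exponent $\alpha$ tends to zero as $s \to \infty$. We end with the case of fields which are analytic in space, where the dimension reappears. In this section, the constants may depend on $d$.

\begin{thm}[Quasi-polynomial complexity]
Consider the problems which satisfy \textnormal{(H)} with $s=1$, whose agents start in $[0,1]^d$, and for which each map $x \mapsto v(t,\mu,u,x)$ extends holomorphically to $\{|\textnormal{Im}\,x|<1\}$ with bound $M$. For small $\eps$, the task of Theorem \ref{thm:Upper} can be performed in $N\exp(C\log^{d+1}(1/\eps))$ operations. If the number of agents is not restricted, computing the value up to $\eps$ with probability at least $2/3$ requires $\exp(c\log^{d+1}(1/\eps))$ queries in the worst case.
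\end{thm}

\begin{proof}
For the upper bound, take $\delta,\eta,U'$ as in Section \ref{section:Algo}. Propagate the set of extended states one Euler step at a time, and prune it after each step with tolerance $\delta\eta$. By Gr\"onwall's lemma, the accumulated pruning error is at most $C\delta$, and the accuracy follows as before.

Along any Euler sequence, the positions of the agents are the values at the $x_j$ of maps $\Phi_k$. These satisfy $\Phi_0=\Id$ and $\Phi_{k+1} = \Phi_k+\eta\,v_k\circ\Phi_k$, where $v_k$ is the field with its other arguments frozen. Cauchy's estimates give $|\textnormal{Im}\,v_k(x)| \leq C|\textnormal{Im}\,x|$ for $|\textnormal{Im}\,x| \leq 1/2$. So the maps $\Phi_k-\Id$ are holomorphic and bounded by $M$ on a fixed strip.

Such maps are covered by $\exp(C\log^{d+1}(1/\rho))$ balls of radius $\rho$ in the uniform norm on $[0,1]^d$ \cite{KT}. To see this, expand them at a fixed finite set of points to degree $C\log(1/\rho)$, and round the coefficients. Taking $\rho=\delta\eta/8$ and rounding the cost coordinate, we find that at most $\exp(C\log^{d+1}(1/\eps))$ states are kept at each step. The upper bound follows.

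For the lower bound, let $\ell := \lfloor c\log(1/\eps)\rfloor$. Place $n := (2\ell+1)^d$ agents at the points $x_j$ of the uniform grid in $[0,1)^d$. Products of normalised Dirichlet kernels give trigonometric polynomials $Q_j$ with $Q_j(x_k)=\delta_{jk}$. They satisfy $|Q_j| \leq 1$ and $|\nabla Q_j| \leq C\ell$ on $\R^d$, and $|Q_j| \leq e^{C\ell}$ on the strip. With $u_0,u_1,\lambda_1$ as in the case $\kappa=0$ of the proof of Theorem \ref{thm:Lower}, the field
\[
v(t,u,x) := \eps^{2/3}\lambda_1(u)\sum_j\chi(nt-j)\,Q_j(x)\,e_1
\]
belongs to our class when $c$ and $\eps$ are small.

For every $a \in [0,1]^n$, a control with values in $\{u_0,u_1\}$ moves each agent $j$ by $\eps^{2/3}a_j/n+O(\ell\eps^{4/3})$ in the direction $e_1$. Let $a$ range over a grid of mesh $\eps^{1/4}$. Matching labels is again an optimal transport, so distinct final states are at $W_1$-distance at least $\eps^{11/12}/(2n^2) \geq 7\eps$. There are at least $\eps^{-n/4}$ of them, and we conclude by Lemma \ref{lem:Hidden} with the costs \eqref{eq:Bumps}.
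\end{proof}

In conclusion, under hypotheses (H) the worst-case cost of evaluating the value function is governed by the entropy of the reachable set, rather than by the size of the space of measures. We have not optimised the logarithmic factors in Theorems \ref{thm:Upper} and \ref{thm:Entropy}. We also do not claim that $\alpha$ is optimal for populations confined to a fixed bounded set when $d<\kappa+1$, a case which arises only for dynamics that are non-linear in the control.


\end{document}
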